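# Two-Way Fixed Effects without Linearity: The Minimax Value of Pre-Treatment Periods when Covariates Have Smooth Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact cost of dropping linearity from a two-way fixed effects model. Outcomes are bounded, and their untreated mean is a unit effect plus an unknown period-specific function of $k$ current covariates, with Hölder smoothness $s\ge0$. The covariates must move: pooled pre-treatment pairs, and each group's post-treatment covariates, have sufficiently smooth densities bounded away from zero. Selection on the pre-treatment history may be deterministic, so histories need not overlap. With $n$ units and $T\ge2$ pre-treatment periods, the ATT is identified and its minimax error has exact order
$$n^{-1/2}+T^{-1/2}\,n^{-2s/(2s+k)}.$$
Thus $T\gtrsim n$ gives the parametric rate in every fixed dimension, even for merely measurable outcome functions. No estimator using a single base period is uniformly consistent in this model. If covariate shocks have infinitely smooth densities bounded away from zero, balancing weights attain $\min(n,T)^{-1/2+\epsilon}$ even with unit-specific covariate effects, feedback, and selection on past outcomes. The exponent $1/2$ cannot be improved.

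**JEL Codes:** C14, C21, C23

**Keywords:** Difference-in-Differences, Time-Varying Covariates, Hidden Linearity Bias, Overlap, Minimax Rates

## 1 Introduction

This paper asks how accurately difference-in-differences (DiD) can control for time-varying covariates when the form of their effect is unknown. Empirical work usually relies on the two-way fixed effects (TWFE) regression
$$Y_{it}=\theta_t+\eta_i+\alpha D_{it}+X_{it}'\beta+e_{it}.$$
Caetano and Callaway (2024) point out that removing $\eta_i$ also removes the levels of the covariates. The regression then adjusts only for covariate changes, and suffers from what they call *hidden linearity bias*. Their remedy differences the outcome against a base period and conditions on the untransformed covariate history. It builds on Abadie (2005), Sant'Anna and Zhao (2020), and Callaway and Sant'Anna (2021); Deng and Kang (2026) give related estimators.

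That remedy needs treated and untreated histories to overlap, which is demanding when the history is long (D'Amour et al., 2021). The dimension of the history also pushes the researcher back to parametric working models. It is therefore unclear whether one can afford to give up functional form.

We answer this question for the model obtained by replacing $\theta_t+X_{it}'\beta$ with an unknown function $h_t(X_{it})$, of smoothness $s\ge0$ in $k$ variables. Outcomes are bounded. We assume that certain covariate densities are smooth and bounded below, as they are when covariates receive smooth shocks that the treatment decision does not anticipate. Nothing is assumed about the propensity score given the pre-treatment history. Our main result is that the best possible worst-case error for the average treatment effect on the treated (ATT) has order
$$\mathcal R(n,T):=\frac1{\sqrt n}+\frac{n^{-2s/(2s+k)}}{\sqrt T},\tag{1}$$
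for every sample size $n$ and every number $T\ge2$ of pre-treatment periods.

A long panel therefore relieves the curse of dimensionality in this model. The parametric rate is attainable exactly when $T\gtrsim n^{(k-2s)/(k+2s)}$. When $s=0$, the functions $h_t$ cannot be estimated at any uniform rate, yet the ATT can be estimated at rate $n^{-1/2}+T^{-1/2}$. An estimator that uses one base period obtains none of this gain, however flexibly it handles the covariates.

Two facts drive the result. First, nobody is treated in the pre-treatment periods, so $h_t$ can be learned there from the pooled sample. This removes the need for overlap in histories. Second, the part of $h_t$ that the sample cannot resolve oscillates rapidly, and rapidly oscillating functions of a moving covariate are nearly uncorrelated across periods. A treatment indicator cannot have average correlation above $T^{-1/2}$ with $T$ uncorrelated variables. The harder half of the proof shows that no estimator can do better.

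The factor $n^{-2s/(2s+k)}$ is the cross-sectional rate of Robins et al. (2008, 2009) when the propensity score has no smoothness. Our estimator borrows their second-order construction, in the sample-split form of Newey and Robins (2018) and McClean et al. (2024). It is also familiar that selection on transitory outcome shocks matters less over long pre-treatment windows (Ashenfelter and Card, 1985; Arkhangelsky and Hirshberg, 2023). What is new, to our knowledge, is that unresolved covariate effects act as such shocks, so the two rates multiply, and that the product is optimal.

Finally, we let covariate effects differ arbitrarily across units and let covariates and treatment respond to past outcomes. Conditional parallel trends then generally fails (Ghanem, Sant'Anna and Wüthrich, 2022). If the shock densities are infinitely smooth and bounded below, the $s=0$ rate in (1) survives up to an arbitrarily small loss in the exponent.

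Section 2 gives the assumptions and identification. Section 3 states the minimax rate, and Section 4 covers estimation and inference. Section 5 treats heterogeneity and feedback, and Section 6 concludes. Proofs are in the appendices.

## 2 Setup

There are $T\ge2$ pre-treatment periods and one post-treatment period $T+1$, written $*$. Let $D$ indicate treatment in period $*$, and let $\pi:=\mathrm P(D=1)$. We observe $Y_t=Y_t(0)$ for $t\le T$ and $Y_*=DY_*(1)+(1-D)Y_*(0)$. Covariates $X_t$ lie in $[0,1]^k$ and are unaffected by treatment. Write $\mathbf X:=(X_1,\dots,X_T,X_*)$. The target is
$$\mathrm{ATT}:=\mathbb E[Y_*(1)-Y_*(0)\mid D=1].$$

For $s>0$, let $\mathcal H^s(B)$ be the Hölder ball. Its members have derivatives up to order $\lceil s\rceil-1$ bounded by $B$, and those of the top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$. Let $\mathcal H^0(B)$ contain all measurable functions bounded by $B$. Fix $B\ge8$, $s\ge0$ and $\gamma>2k$.

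**Assumption 1 (Random Sampling).** *The $n\ge3$ units are i.i.d., potential outcomes are bounded in absolute value by $B$, and $1/B\le\pi\le1-1/B$.*

**Assumption 2 (Nonparametric TWFE).** *For some function $\eta$ and some $h_t\in\mathcal H^s(B)$,*
$$\mathbb E[Y_t(0)\mid\mathbf X,D]=\eta(\mathbf X,D)+h_t(X_t),\qquad t=1,\dots,T,*.$$

**Assumption 3 (Moving Covariates).**

*(a) For distinct $t,u\le T$, the pair $(X_t,X_u)$ has a density $p_{tu}\in\mathcal H^\gamma(B)$ with $p_{tu}\ge1/B$.*

*(b) For $d=0,1$, $X_*$ given $D=d$ has a density $q_d\in\mathcal H^\gamma(B)$ with $q_d\ge1/B$.*

Let $\mathcal P_T$ be the set of laws satisfying Assumptions 1–3. Unless stated otherwise, positive constants $c,C$ depend only on $(k,s,\gamma,B)$.

Assumption 2 implies the conditional parallel trends assumption of Caetano and Callaway (2024). It lets trends depend on covariate levels, nonlinearly and differently in each period, and leaves serial correlation unrestricted. It is narrower than their assumption, since it excludes effects of other periods' covariates except through $\eta$.

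Assumption 3 concerns only covariates and treatment. Part (a) refers to the pooled population. Part (b) is a one-period overlap and smoothness condition. Both hold, for large enough $B$, in the following setting:

- Given a latent type $A$, the covariates form a Markov chain.
- Its initial and transition densities are bounded below, with uniformly bounded derivatives up to order $\lceil\gamma\rceil$ in all covariate arguments.
- $D$ is any function of $(A,X_1,\dots,X_T)$.

Indeed, $p_{tu}$ and $q_d$ are then averages of products of at most three smooth factors in their arguments. An example is $\operatorname{logit}X_t=A+c_t+\rho X_{t-1}+\text{logistic shock}$, with $A$ and $c_t$ bounded. Treatment may be assigned by a cutoff in $X_T$, in which case no treated history has an untreated counterpart.

### 2.1 Identification

Define
$$r_d:=\mathrm P(D=d)\,q_d,\qquad o:=r_1/r_0,\qquad v:=D-(1-D)\,o(X_*).$$
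Then $v$ is bounded and $\mathbb E[v\mid X_*]=0$. Let $t^+:=t+1$ for $t<T$ and $T^+:=1$, and put $p_t:=p_{tt^+}$.

**Proposition 1.** *Let $\tilde h_t(x):=\int\mathbb E[Y_t-Y_{t^+}\mid X_t=x,X_{t^+}=x']\,dx'$. Under Assumptions 1–3,*
$$\pi\,\mathrm{ATT}=\mathbb E\Big[v\Big\{Y_*-\frac1T\sum_{t=1}^T\big(Y_t-\tilde h_t(X_t)\big)\Big\}\Big].\tag{2}$$

The weight $v$ removes the covariate effect in the post-treatment period. Earlier effects are removed by marginal integration (Linton and Nielsen, 1995) in the pooled sample. Mammen, Støve and Tjøstheim (2009) study estimation of the component functions in related panel models.

## 3 The Cost of Dropping Linearity

Let $\mathcal P_T^\circ\subset\mathcal P_T$ contain the laws under which $\mathbf X$ is uniform and $1/4\le\mathrm P(D=1\mid\mathbf X)\le3/4$. The following is our main result.

**Theorem 1.** *For all $n\ge3$ and $T\ge2$,*
$$c\,\mathcal R(n,T)\le\inf_{\hat\tau}\sup_{\mathcal P_T^\circ}\mathbb E|\hat\tau-\mathrm{ATT}|\le\inf_{\hat\tau}\sup_{\mathcal P_T}\mathbb E|\hat\tau-\mathrm{ATT}|\le C\,\mathcal R(n,T),$$
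*where the infima are over all estimators. In particular, the minimax error is $O(n^{-1/2})$ if and only if $T\gtrsim n^{(k-2s)/(k+2s)}$.*

Theorem 1 gives the exchange rate between smoothness and periods. For root-$n$ estimation, two pre-treatment periods suffice when $s\ge k/2$. Order $n^{1/3}$ periods are necessary and sufficient when $s=k/4$, and order $n$ when $s=0$. Because the two classes have the same rate, neither overlap in histories nor knowledge of the covariate law improves it.

The next result describes what is lost by using few base periods.

**Proposition 2.** *Consider estimators that may use $\mathbf X$, $D$ and $Y_*$, but use pre-treatment outcomes only from a fixed set of $L\ge1$ periods.*

*(a) Their worst-case mean absolute error over $\mathcal P_T^\circ$ is at least $c\,\mathcal R(n,L)$.*

*(b) If $L=1$, their worst-case mean absolute error over $\mathcal P_T$ is at least $c$.*

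The case $L=1$ covers regression adjustment, inverse probability weighting and augmented inverse probability weighting applied to $Y_*-Y_T$, with any first-step learners.

**Remark 1 (Why the covariates must move).** If $X_t$ is constant over time, all pre-treatment outcomes can be set to zero, leaving a cross-sectional problem for every $T$. Additional periods then give no worst-case gain. Between these cases, high persistence or small shocks increase $B$. The theorem does not track the dependence of its constants on $B$ or $k$.

## 4 Estimation and Inference

Partition $[0,1]^k$ into $m^k$ equal cubes. Let $\Pi_m$ be the Lebesgue $L^2$ projection onto functions that are polynomials on each cube, of degree at most $\lceil\max(s,\gamma)\rceil$ in each coordinate. Let $K_m$ be its kernel. Set
$$m_0:=\lceil n^{1/(\gamma+2k)}\rceil,\qquad m:=\lceil n^{2/(2s+k)}\rceil.$$
Take three disjoint folds of size $\lfloor n/3\rfloor$, and let $\mathbb P_j$ denote the average over fold $j$.

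1. On fold 1, compute
$$\tilde p_t(x,x'):=\mathbb P_1[K_{m_0}(x,X_t)K_{m_0}(x',X_{t^+})],\qquad\tilde r_d(x):=\mathbb P_1[\mathbf 1\{D=d\}K_{m_0}(x,X_*)].$$
Clip these to $[1/(2B^2),2B]$ to get $\hat p_t$ and $\hat r_d$. Form $\hat o$ and $\hat v$ from $\hat r_0,\hat r_1$.

2. On fold 2, compute
$$\hat h_t(x):=\mathbb P_2\Big[K_m(x,X_t)\,\frac{Y_t-Y_{t^+}}{\hat p_t(X_t,X_{t^+})}\Big].$$

3. On fold 3, compute $\hat\pi:=\max\{\mathbb P_3D,1/(2B)\}$ and
$$\hat\theta:=\mathbb P_3\Big[\hat v\Big\{Y_*-\frac1T\sum_{t=1}^T\big(Y_t-\hat h_t(X_t)\big)\Big\}\Big],\qquad\widehat{\mathrm{ATT}}:=\hat\theta/\hat\pi.$$

The estimator is linear in the outcomes, so its weights can be examined in the design phase, as Caetano and Callaway (2024) recommend. When $s<k/2$ there are more cubes than units. The individual $\hat h_t$ are then very noisy, and only their average contribution is accurate.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

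*(a) $\mathbb E|\widehat{\mathrm{ATT}}-\mathrm{ATT}|\le C\,\mathcal R(n,T)$.*

*(b) Suppose also that $n\to\infty$, $T/n^{(k-2s)/(k+2s)}\to\infty$, and $\operatorname{Var}(Y_*\mid\mathbf X,Y_1,\dots,Y_T,D=1)\ge1/B$. Along any sequence of such laws there are $\sigma_n\in[c,C]$ with*
$$\sqrt n\,(\widehat{\mathrm{ATT}}-\mathrm{ATT})/\sigma_n\Rightarrow N(0,1).$$
*If the estimator is computed on each of a fixed number $J\ge2$ of disjoint, equal-sized subsamples, the usual $t_{J-1}$ interval has asymptotically exact coverage, uniformly over these laws.*

The interval is that of Ibragimov and Müller (2010).

**Remark 2 (Unknown smoothness).** Take polynomial degree $\lceil\gamma\rceil$ and $m=\lceil(nT)^{1/k}\rceil$, neither of which involves $s$. Apply Lemma A1 with smoothness $\min(s,k/2)$. It shows that this one estimator has error $O(n^{-1/2})$ throughout the region where Theorem 1 permits it.

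**Remark 3 (Variation in treatment timing).** With adoption date $G$, let $T\ge2$ count the periods before the first adoption. For $\mathrm{ATT}(g,t)$, let period $t$ play the role of $*$, and replace $D$ and $1-D$ by the indicators of $G=g$ and $G>t$. Suppose Assumption 2 holds given $(\mathbf X,G)$, and both events have probability at least $1/B$ and satisfy Assumption 3(b). The proof of Theorem 2 then applies unchanged. Time-invariant covariates with finitely many values, such as region, can be handled by imposing the assumptions within strata.

## 5 Heterogeneous Covariate Effects and Feedback

Assumption 2 makes covariate effects common to the two groups and makes covariates strictly exogenous. Both restrictions can be doubtful. Police staffing, a covariate in the application of Caetano and Callaway (2024), may respond to past homicides and may matter more in some states. We now replace Assumptions 2 and 3.

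Let $\|u\|_{C^a}$ be the largest supremum norm of a derivative of $u$ of order at most $a$. Fix constants $B_a\ge1$ for $a=1,2,\dots$.

**Assumption 4 (Heterogeneity and Feedback).** *Each unit carries an independent copy of a filtration $\mathcal F_0\subset\dots\subset\mathcal F_{T+1}$ and an $\mathcal F_0$-measurable random function $f$. The pair $(X_t,Y_t(0))$ is $\mathcal F_t$-measurable, and $D$ is $\mathcal F_T$-measurable. For $t=1,\dots,T+1$:*

*(a) $\mathbb E[Y_t(0)\mid\mathcal F_{t-1},X_t]=f(X_t)+h_t(X_t)$, where $f,h_t\in\mathcal H^0(B)$ and $h_t$ is nonrandom.*

*(b) Given $\mathcal F_{t-1}$, $X_t$ has a density $\nu_t\ge1/B$ with $\|\nu_t\|_{C^a}\le B_a$ for every $a$.*

Both the unit effect and the time effect are now arbitrary bounded functions of the covariates. Treatment and covariates may depend on $f$ and on all past outcomes.

**Theorem 3.** *Let $N:=\min(n,T)$, and consider the laws satisfying Assumptions 1 and 4.*

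*(a) For each $\epsilon\in(0,1/2)$, there is an estimator $\hat\tau$, linear in outcomes with weights depending only on covariates and treatment, such that*
$$\mathbb E|\hat\tau-\mathrm{ATT}|\le CN^{-1/2+\epsilon}.$$
*Here $C$ depends only on $\epsilon,k,B$ and $(B_a)$.*

*(b) Every estimator has worst-case mean absolute error at least $cN^{-1/2}$. Moreover, there are two observationally equivalent laws whose ATTs differ by at least $1/(8\sqrt T)$.*

The weights balance covariates in two directions. Within each unit, pre-treatment covariates are weighted to resemble the post-treatment covariate. Within each period, the weighted covariates cancel across units.

Specifically, let $L_m$ denote the $L^2$ projection onto global polynomials of degree at most $m$ in each coordinate, and also its kernel. Compute $\hat v$ and $\hat\pi$ as in Section 4, using the full sample and a large $\gamma$. Put
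$$\xi_i(x):=\hat v_iL_m(X_{i*},x)-\frac1n\sum_j\hat v_jL_m(X_{j*},x).$$
Choose $W_{it}=\alpha_i(X_{it})+\beta_t(X_{it})$, subject to $\|\alpha_i\|_{C^b},\|\beta_t\|_{C^b}\le M$, to minimize to within $1/N$
$$\mathrm{Imb}:=\frac1n\sum_i\sup_u\Big|\frac1T\sum_tW_{it}u(X_{it})-\int u\xi_i\Big|+\frac1T\sum_t\sup_u\Big|\frac1n\sum_iW_{it}u(X_{it})\Big|.$$
The suprema are over $\|u\|_{C^k}\le1$, sums over $t$ run from $1$ to $T$, and Appendix C specifies $(m,b,M)$. The estimator is
$$\hat\tau:=\frac1{n\hat\pi}\sum_i\Big(\hat v_iY_{i*}-\frac1T\sum_tW_{it}Y_{it}\Big).$$
Although the criterion checks only smooth functions, the smoothness of the shocks turns it into a bias bound for arbitrary bounded $f$ and $h_t$.

**Remark 4 (Comparison to other long-panel results).** Chernozhukov et al. (2013) bound effects of discrete regressors in nonseparable panels and study how the bounds shrink with $T$. Deaner, Hsiang and Zeleneev (2025) and Zhang (2026) study nonparametric interactions between latent unit and time effects, which Assumption 4 excludes. Theorem 3 instead allows continuous covariates with no continuity in their effects, and no overlap in histories or latent types. Choosing weights by worst-case imbalance follows Hirshberg and Wager (2021), among others.

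## 6 Conclusion

When current covariates enter a fixed effects model through unknown functions and receive smooth shocks, dropping linearity adds exactly $T^{-1/2}n^{-2s/(2s+k)}$ to the order of the error. Overlap in histories is unnecessary. Both conclusions require using more than one base period. The results do not cover continuous time-invariant covariates or long lags in covariate effects, and whether the $\epsilon$ in Theorem 3 can be removed is left open.

## References

Abadie, A. (2005). Semiparametric difference-in-differences estimators. *Review of Economic Studies* 72.

Arkhangelsky, D. and D. Hirshberg (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.

Ashenfelter, O. and D. Card (1985). Using the longitudinal structure of earnings to estimate the effect of training programs. *Review of Economics and Statistics* 67.

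Caetano, C. and B. Callaway (2024). Difference-in-differences when parallel trends holds conditional on covariates. arXiv:2406.15288.

Callaway, B. and P. Sant'Anna (2021). Difference-in-differences with multiple time periods. *Journal of Econometrics* 225.

Chernozhukov, V., I. Fernández-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

D'Amour, A., P. Ding, A. Feller, L. Lei and J. Sekhon (2021). Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics* 221.

Deaner, B., C.-W. Hsiang and A. Zeleneev (2025). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Deng, Y. and L. Kang (2026). Doubly robust estimation of treatment effects in staggered difference-in-differences with time-varying covariates. arXiv:2603.04080.

Ghanem, D., P. Sant'Anna and K. Wüthrich (2022). Selection and parallel trends. arXiv:2203.09001.

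Hirshberg, D. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Ibragimov, R. and U. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28.

Linton, O. and J. Nielsen (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* 82.

Mammen, E., B. Støve and D. Tjøstheim (2009). Nonparametric additive models for panels of time series. *Econometric Theory* 25.

McClean, A., S. Balakrishnan, E. Kennedy and L. Wasserman (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.

Newey, W. and J. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

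Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Sant'Anna, P. and J. Zhao (2020). Doubly robust difference-in-differences estimators. *Journal of Econometrics* 219.

van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.

## Appendix A: Proofs of Identification and Upper Bounds

Write $\theta:=\pi\,\mathrm{ATT}$.

**Proof of Proposition 1.** Assumption 2 gives $\mathbb E[Y_t-Y_{t^+}\mid\mathbf X]=h_t(X_t)-h_{t^+}(X_{t^+})$. Hence $\tilde h_t=h_t-\int h_{t^+}$. Since $\mathbb Ev=0$, it follows that $\mathbb E[v(Y_t-\tilde h_t(X_t))]=\mathbb E[v\eta]$. Since $\mathbb E[v\mid X_*]=0$, we also have $\mathbb E[vY_*]=\theta+\mathbb E[vY_*(0)]=\theta+\mathbb E[v\eta]$. Subtracting gives (2). ∎

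Rescaling an orthonormal polynomial basis to each cube gives
$$|K_m|\le Cm^k,\qquad\sup_x\int|K_m(x,y)|\,dy\le C.\tag{A1}$$
Taylor's theorem then gives $\|h-\Pi_mh\|_\infty\le Cm^{-a}$ for $h\in\mathcal H^a(B)$ and $a\in\{s,\gamma\}$. The corresponding statements hold for $\Pi_m\otimes\Pi_m$ on $[0,1]^{2k}$. Put $a_n:=n^{-\gamma/(\gamma+2k)}\log n$, which is $o(n^{-1/2})$ because $\gamma>2k$.

**Lemma A1.** *Under Assumptions 1–3, for any integer $m\ge1$ there are nonrandom, mean-zero functions $\phi_j$ of one observation, with $|\phi_j|\le C$, such that*
$$\hat\theta-\theta=\sum_{j=1}^3\mathbb P_j\phi_j+\mathrm{Rem},\qquad\mathbb E|\mathrm{Rem}|\le C\Big\{a_n+\frac{m^{-s}+m^{k/2}/n}{\sqrt T}+m^{-s-\gamma/2}\Big\}.$$

*Proof.* For independent observations $O,O'$, define
$$\Psi(O,O'):=\frac vT\sum_{t=1}^T\Big\{Y_*-Y_t+K_m(X_t,X_t')\frac{Y_t'-Y_{t^+}'}{p_t(X_t',X_{t^+}')}\Big\}.$$
Define $\hat\Psi$ in the same way using $\hat v$ and $\hat p_t$. Then $\hat\theta$ averages $\hat\Psi$ over $O$ in fold 3 and $O'$ in fold 2. Let $\Theta:=\mathbb E\Psi$ and $\hat\Theta:=\mathbb E[\hat\Psi\mid\text{fold 1}]$.

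*Step 1: bias.* Integrating the kernel term over $O'$ gives $\Pi_mh_t(X_t)-\int h_{t^+}$. With $\rho_t:=h_t-\Pi_mh_t$, Proposition 1 therefore yields
$$\theta-\Theta=\mathbb E\Big[v\,\frac1T\sum_t\rho_t(X_t)\Big].$$
We have $|\rho_t|\le Cm^{-s}$. For $t\ne u$, orthogonality of $\rho_t$ to the range of $\Pi_m$ gives
$$|\mathbb E\rho_t(X_t)\rho_u(X_u)|=\Big|\iint\rho_t(x)\rho_u(x')\,\{p_{tu}-(\Pi_m\otimes\Pi_m)p_{tu}\}(x,x')\,dx\,dx'\Big|\le Cm^{-2s-\gamma}.$$
By Cauchy–Schwarz, $|\theta-\Theta|\le Cm^{-s}(T^{-1/2}+m^{-\gamma/2})$.

*Step 2: estimated densities.* Let
$$e_t:=\|\tilde p_t-p_t\|_\infty+\|\tilde r_0-r_0\|_\infty+\|\tilde r_1-r_1\|_\infty.$$
Each of these estimators has bias at most $Cm_0^{-\gamma}\le Ca_n$. Its centered part is bounded by a constant times the largest of $Cm_0^{2k}$ centered sample means in absolute value. The summands have absolute value and variance at most $Cm_0^{2k}$. Bernstein's inequality and a union bound give $\mathbb Ee_t^2\le Ca_n$ for each $t$.

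Clipping does not increase the error, and is active only where the error exceeds $1/(2B^2)$. It therefore changes each estimator by at most $Ce_t^2$.

Expand $\hat\Psi$ to first order in the values of $(\hat r_0,\hat r_1,\hat p_t)$. On the clipping range, the first and second derivatives of its $t$-th term are bounded by $C(1+|K_m(X_t,X_t')|)/T$. By (A1), $|K_m(X_t,X_t')|$ has bounded expectation given either $O$ or $O'$. Hence
$$\hat\Theta-\Theta=\sum_{d=0}^1\int u_d(\tilde r_d-r_d)+\frac1T\sum_t\iint w_t(\tilde p_t-p_t)+O\Big(\frac1T\sum_te_t^2\Big)$$
for nonrandom functions with $|u_d|,|w_t|\le C$. By symmetry of the kernel,
$$\iint w_t(\tilde p_t-p_t)=(\mathbb P_1-\mathbb E)\big[\{(\Pi_{m_0}\otimes\Pi_{m_0})w_t\}(X_t,X_{t^+})\big]+O(m_0^{-\gamma}),$$
and likewise for $\tilde r_d$. The projected functions are bounded by (A1). Thus $\mathbb E|\hat\Theta-\Theta-\mathbb P_1\phi_1|\le Ca_n$ for a bounded, mean-zero $\phi_1$.

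*Step 3: sampling error.* Condition on fold 1. Let $\hat\phi_2(O')$ and $\hat\phi_3(O)$ be the centered conditional means of $\hat\Psi$ given $O'$ and $O$. Both are bounded by (A1). The two-sample Hoeffding decomposition gives
$$\hat\theta-\hat\Theta=\mathbb P_2\hat\phi_2+\mathbb P_3\hat\phi_3+\Delta,\qquad\mathbb E\Delta^2\le C\,\mathbb E\hat\Psi^2/n^2.$$
By (A1), $\mathbb EK_m(X_t,X_t')^2\le Cm^k$. For $t\ne u$, integrating over $O'$ and using $p_{tu}\le B$ gives
$$\mathbb E|K_m(X_t,X_t')K_m(X_u,X_u')|\le C.$$
Therefore $\mathbb E\hat\Psi^2\le C(1+m^k/T)$.

Finally, define $\phi_2,\phi_3$ from $\Psi$ in the same way. Then $|\hat\phi_j-\phi_j|\le CT^{-1}\sum_te_t$, and the difference has conditional mean zero. So $\mathbb E|\mathbb P_j(\hat\phi_j-\phi_j)|\le C\sqrt{a_n/n}\le Ca_n$. Adding the three steps proves the lemma. ∎

**Proof of Theorem 2.** For the chosen $m$, both $m^{-s}$ and $m^{k/2}/n$ are at most $Cn^{-2s/(2s+k)}$, and $m^{-s-\gamma/2}\le1/n$. Also,
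$$\widehat{\mathrm{ATT}}-\mathrm{ATT}=\{\hat\theta-\theta-\mathrm{ATT}(\hat\pi-\pi)\}/\hat\pi.$$
Part (a) follows from Lemma A1, $\hat\pi\ge1/(2B)$, and $\mathbb E|\hat\pi-\pi|\le Cn^{-1/2}$.

In part (b), $\mathbb E|\mathrm{Rem}|=o(n^{-1/2})$. Up to $o_p(n^{-1/2})$, the numerator is a sum of three independent averages of bounded, mean-zero variables. For a treated unit, the fold-3 variable equals $Y_*$ plus a function of $(\mathbf X,Y_1,\dots,Y_T)$. Its variance is therefore at least $\pi/B$. The Lindeberg and Slutsky theorems give normality along every sequence of laws. The $J$ subsample estimates are i.i.d., so their $t$ statistic converges to $t_{J-1}$ along every such sequence. ∎

## Appendix B: Proofs of Lower Bounds

**Proof of Theorem 1.** The upper bound is Theorem 2(a). We prove the lower bound for all $T\ge1$.

Let $\mathbf X$ be uniform, let $D$ be an independent fair coin, and set all untreated outcomes to zero. Let $Y_*(1)$ be an independent sign with mean $\pm c/\sqrt n$. The two-point bound gives error at least $cn^{-1/2}$. It remains to treat
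$$T\le n^{(k-2s)/(k+2s)}.\tag{B1}$$

We compare two mixtures over random signs, as in Robins et al. (2009). In the first, selection and outcomes use the same signs. In the second they use independent signs, and a unit effect imitates the resulting confounding.

*Step 1: construction.* Let $m:=\lceil Mn^{2/(2s+k)}\rceil$ for a large constant $M\ge1$, and let $\delta:=c_0m^{-s}$. Index the $m^k$ cubes by $j\in\{0,\dots,m-1\}^k$, and let $j(x)$ be the cube containing $x$. Fix a smooth $\psi:\mathbb R^k\to[0,1]$ that equals one on $[0,1]^k$ and is supported in $(-1,2)^k$. For signs $\lambda=(\lambda_{tj})$, put
$$\ell_t(x):=\lambda_{t,j(x)},\qquad z_t(x):=\sum_j\lambda_{tj}\psi(mx-j).$$
Thus $z_t(x)$ is $\ell_t(x)$ plus a linear combination of the signs of adjacent cubes, and $|z_t|\le3^k$. Choose $c_0$ small enough that $\delta z_t\in\mathcal H^s(B)$ and $(3^k+1)\delta\le1/2$. Define $z_t'$ from a second array $\lambda'$. Below, these functions are evaluated at $X_t$.

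On $[-1,1]^T$, define
$$F(x):=\frac18\operatorname{Im}\prod_{t=1}^T\Big(1+\frac{\mathrm ix_t}{\sqrt T}\Big),\qquad\kappa:=\frac1{8\sqrt T}.$$
Every partial product has modulus at most $\sqrt e<2$. So $F$ is multilinear, $|F|\le1/4$, and $|\partial_tF|\le1/(4\sqrt T)$. For a uniform sign vector $\varepsilon$, we have $\mathbb EF(\varepsilon)=0$ and $\mathbb E[\varepsilon_tF(\varepsilon)]=\kappa$.

Write $\sigma:=2D-1$. In both families, $\mathbf X$ is uniform and $\mathrm P(\sigma\mid\mathbf X)=\{1+\sigma F(\ell)\}/2$. Outcomes are signs, conditionally independent across periods, with the following means.

- **Family 1.** $Y_t$ has mean $\delta z_t$ for $t\le T$. The means of $Y_*(0)$ and $Y_*(1)$ are $0$ and $2\delta\kappa$. Assumption 2 holds with $\eta=0$, $h_t=\delta z_t$ and $h_*=0$. The ATT is $2\delta\kappa$.
- **Family 0.** Given $(\mathbf X,\sigma)$, each unit draws an unobserved sign vector $\varepsilon$ with probabilities $2^{-T}\{1+\sigma F(\varepsilon)\}$. Then $Y_t$ has mean $\delta(z_t'+\varepsilon_t)$, and $Y_*(0)=Y_*(1)$ has mean $2\delta\kappa D$. Assumption 2 holds with $\eta=\delta\kappa\sigma$, $h_t=\delta z_t'$ and $h_*=\delta\kappa$. The ATT is zero.

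All these laws belong to $\mathcal P_T^\circ$. Let $Q_1,Q_0$ be the laws of the sample when $\lambda,\lambda'$ are independent and uniform. The conditional law of $(X_*,Y_*)$ given the other data is the same under both, so we discard it.

*Step 2: factorization.* Condition on all covariates. Say that two units *meet in period $t$* if their cube indices differ by at most two in every coordinate. Units that do not meet in period $t$ depend on disjoint period-$t$ signs. Join two units if they meet in any period. Both mixtures factor over the connected components of this graph.

For unit $i$, let $S$ be the set of periods in which it meets another unit, and let $b_i:=|S|$. The signs it uses outside $S$ appear in no other unit's likelihood, so we average them out. We use the following fact: averaging a multilinear function over a fair sign $\varepsilon$ with weight $1+\mu\varepsilon$ replaces $\varepsilon$ by $\mu$.

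Define
$$A_i(\lambda):=1+\sigma F(\ell_S,0),\qquad V_i(\lambda):=\prod_{t\in S}(1+\delta y_tz_t),\qquad\mu_t:=\frac{\delta y_t}{1+\delta y_tz_t'},$$
and note that $|\mu_t|\le2\delta$. Relative to the uniform law on $(\sigma,y)\in\{\pm1\}^{1+T}$, the unit's densities are
$$f_i^1=\{1+\sigma F(\ell_S,\delta y_{-S})\}\,V_i(\lambda),\qquad f_i^0=A_i(\lambda)\,\{1+\sigma F(\mu_S,\delta y_{-S})\}\,V_i(\lambda').$$
The second formula uses $1+\delta y_t(z_t'+\varepsilon_t)=(1+\delta y_tz_t')(1+\mu_t\varepsilon_t)$. If $S$ is empty, both densities equal $1+\sigma F(\delta y)$. Isolated units thus contribute no divergence.

*Step 3: one component.* Put $G_i:=1+\sigma F(0,\delta y_{-S})$ and
$$\omega_i:=\prod_{t\in S}\Big(1+\frac{\mathrm i\ell_t}{\sqrt T}\Big)-1,\qquad\zeta_i:=\prod_{t\notin S}\Big(1+\frac{\mathrm i\delta y_t}{\sqrt T}\Big)-1.$$
Telescoping gives $|\omega_i|\le2b_i/\sqrt T$. Under uniform $y$,
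$$\mathbb E|\zeta_i|^2\le(1+\delta^2/T)^T-1\le2\delta^2.$$
Since $8F(\ell_S,\delta y_{-S})=\operatorname{Im}(\omega_i+\zeta_i+\omega_i\zeta_i)$,
$$|1+\sigma F(\ell_S,\delta y_{-S})-G_iA_i(\lambda)|\le|\omega_i||\zeta_i|/4\le b_i|\zeta_i|/\sqrt T.\tag{B2}$$
The derivative bound on $F$ gives
$$|1+\sigma F(\mu_S,\delta y_{-S})-G_i|\le b_i\delta/\sqrt T.\tag{B3}$$

Take a component with at least two units. Let $b:=\sum_ib_i$, which is at least its size. Let $G,A,V$ be the products of $G_i,A_i,V_i$ over the component. Each likelihood product and its approximation has at most $3b$ elementary factors, all in $[1/2,2]$. Telescoping with (B2) and (B3) gives, for an absolute constant $C$,
$$\Big|\prod_if_i^1-GA(\lambda)V(\lambda)\Big|+\Big|\prod_if_i^0-GA(\lambda)V(\lambda')\Big|\le\frac{C^b}{\sqrt T}\Big(\delta+\sum_i|\zeta_i|\Big).$$

After averaging over the remaining signs, the two approximations differ by $G\operatorname{Cov}_\lambda(A,V)$. This is at most $C^b\delta/\sqrt T$ in absolute value, because $|A-1|\le C^b/\sqrt T$ and $|V-1|\le C^b\delta$. The component's density under $Q_0$ is at least $8^{-b}$. Its chi-squared divergence is therefore at most $C_1^b\delta^2/T$, for an absolute constant $C_1\ge1$.

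Kullback–Leibler divergence is bounded by chi-squared divergence and adds over components. The covariates have the same law under both mixtures. Hence
$$\mathrm{KL}(Q_1\|Q_0)\le\frac{\delta^2}T\,\mathbb E\sum_{\text{components of size}\ge2}C_1^b.\tag{B4}$$

*Step 4: counting components.* Given one unit's location, another meets it in a given period with probability at most $\varrho:=(5/m)^k$. By (B1) and the choice of $m$,
$$nT\varrho\le(5/M)^k,\qquad n^2\varrho\,\delta^2\le(5/M)^k.\tag{B5}$$

In a component of $w$ units, choose a spanning forest of each period's meeting graph. Suppose these forests have $R$ edges in total, each labeled by its period. Then $b\le2R$. Their union contains a spanning tree, so $R=w-1+j$ with $j\ge0$.

By Cayley's formula, the number of such labeled configurations is at most
$$\binom nw w^{w-2}T^{w-1}\frac{(w^2T)^j}{j!}.$$
Each is present with probability at most $\varrho^R$, by removing leaves one at a time and using independence across periods.

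Put $x:=C_1^2nT\varrho$, and take $M$ large enough that $x\le1/(2e^2)$. Summing over $j$ bounds the expectation in (B4) by
$$\sum_{w=2}^n\frac{n^w}{w!}w^{w-2}(C_1^2T\varrho)^{w-1}e^{C_1^2w^2T\varrho}\le n\sum_{w\ge2}e^{2w}x^{w-1}\le2e^4nx.$$
Thus $\mathrm{KL}(Q_1\|Q_0)\le2e^4C_1^2n^2\varrho\,\delta^2$. By (B5), this is at most $1/2$ for large $M$.

Pinsker's inequality gives $\mathrm{TV}(Q_1,Q_0)\le1/2$. The two ATTs differ by $2\delta\kappa$, so for every estimator the larger of the two mixture risks is at least
$$\delta\kappa\,(1-\mathrm{TV})\ge\frac\delta{16\sqrt T}\ge c\,T^{-1/2}n^{-2s/(2s+k)}.\qquad∎$$

**Proof of Proposition 2.** For (a), apply the preceding constructions to the $L$ periods used. In every other pre-treatment period, let $X_t$ be independent and uniform, and set $h_t=0$ and $Y_t=\eta$.

For (b), let $u$ be the period used and let $\mathbf X$ be uniform. Let $D$ indicate that the first coordinate of $X_u$ is below $1/2$. Fix a nonnegative $\varphi\in\mathcal H^s(1)$ supported in that half of the cube, with $\int\varphi>0$.

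In one law, all potential outcomes are zero. In another, set $\eta=-\varphi(X_u)$, $h_u=\varphi$, all other $h_t=0$, $Y_t(0)=\eta+h_t(X_t)$, and $Y_*(1)=0$. Both laws are in $\mathcal P_T$ and have $Y_u=Y_*=0$. Their ATTs are $0$ and $2\int\varphi$. ∎

## Appendix C: Proofs with Heterogeneity and Feedback

**Proof of Theorem 3(a).** Set
$$b:=\lceil4k/\epsilon\rceil,\quad m:=\lceil N^{\epsilon/(4k+4b)}\rceil,\quad l:=\lceil N^{\epsilon/(8k)}\rceil,\quad M:=C_0m^{2k+2b},$$
with $C_0$ determined in Step 2. Then $M$, $m^{2k}$ and $l^{4k}$ are at most $CN^{\epsilon/2}$, and $l^{-b}\le N^{-1/2}$.

We use two standard polynomial bounds:
$$\sup_x\|L_m(x,\cdot)\|_{C^a}\le C_am^{2k+2a},\qquad\|u-L_mu\|_2\le C_am^{-a}\|u\|_{C^a}.\tag{C1}$$
The first follows from the Legendre basis and Markov's inequality for polynomials. The second is Jackson's theorem.

Because $D$ is $\mathcal F_T$-measurable, $q_d=\mathbb E[\nu_*\mid D=d]$. So $q_d\ge1/B$, and $q_d$ and $o$ have bounded derivatives of each order. The density bound in Step 2 of Lemma A1, with $\gamma$ large and $B$ enlarged accordingly, gives
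$$\mathbb E\|\hat o-o\|_\infty\le Cn^{-1/2+\epsilon/2}.\tag{C2}$$

*Step 1: a uniform bound.* For $Z_{it}=1$ and for $Z_{it}=Y_{it}$, consider
$$\frac1{nT}\sum_{i,t}\Big\{u_i(X_{it})w_t(X_{it})Z_{it}-\mathbb E[u_i(X_{it})w_t(X_{it})Z_{it}\mid\mathcal F_{i,t-1}]\Big\}.$$
This process is indexed by $n+T$ nonrandom functions in the unit ball of $C^k$. Let $\Xi$ be its absolute supremum over these functions and the two choices of $Z$.

The summands are bounded martingale differences when ordered by $t$ and then $i$. By Azuma's inequality, increments are sub-Gaussian with scale $C(nT)^{-1/2}$ times the largest sup-norm distance between corresponding functions. In that distance, the index set has log covering number at most $C(n+T)/r$ at radius $r$. Dudley's entropy bound gives
$$\mathbb E\Xi\le C\sqrt{\frac{n+T}{nT}}\int_0^2r^{-1/2}\,dr\le CN^{-1/2}.$$
For the covering and entropy bounds, see van der Vaart and Wellner (1996, Theorem 2.7.1 and Corollary 2.2.8).

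*Step 2: exact balance of the conditional densities is feasible.* Define the functions
$$R_i:=\frac1T\sum_t(\alpha_i+\beta_t)\nu_{it}-\xi_i,\qquad S_t:=\frac1n\sum_i(\alpha_i+\beta_t)\nu_{it}.$$
At a fixed $x$, consider the linear system
$$\frac1T\sum_t(\alpha_i+\beta_t)\nu_{it}=y_i,\qquad\frac1n\sum_i(\alpha_i+\beta_t)\nu_{it}=z_t,\qquad\sum_i\alpha_i=0.$$
Let $K:=\max(\|y\|_\infty,\|z\|_\infty)$, and let $\operatorname{osc}$ denote maximum minus minimum.

Up to a term bounded by $CK$, each $-\alpha_i$ is a weighted average of the $\beta_t$ with all weights at least $c/T$. Likewise, each $-\beta_t$ is a weighted average of the $\alpha_i$. Hence
$$\operatorname{osc}\alpha\le CK+(1-c)\operatorname{osc}\beta,\qquad\operatorname{osc}\beta\le CK+\operatorname{osc}\alpha.$$
Together with $\sum_i\alpha_i=0$, this bounds every solution by $CK$. The map $(\alpha,\beta)\mapsto(y,z)$ is therefore injective from $\{\sum_i\alpha_i=0\}$ into $\{\bar y=\bar z\}$. Both spaces have dimension $n+T-1$, so it is bijective.

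Since $\sum_i\xi_i=0$, we can solve $R_i=S_t=0$ at every $x$. The solution is smooth, because the system is invertible with smooth coefficients. Each derivative solves the same system, with a right side built from derivatives of $\xi$ and $\nu$ and lower derivatives of the solution. By induction, the $C^b$ norms of the solution are at most $C\max_i\|\xi_i\|_{C^b}$. By (C1), this is at most $M$ for large $C_0$.

*Step 3: the pre-treatment term.* Let $\|u\|_-:=\sup\{\int uw:\|w\|_{C^k}\le1\}$. For every feasible $(\alpha,\beta)$, the definition of $\Xi$ gives
$$\Big|\mathrm{Imb}-\frac1n\sum_i\|R_i\|_--\frac1T\sum_t\|S_t\|_-\Big|\le CM\Xi.$$
Comparison with the solution in Step 2 shows that the chosen weights satisfy
$$\frac1n\sum_i\|R_i\|_-+\frac1T\sum_t\|S_t\|_-\le CM\Xi+1/N.$$
Each $R_i$ and $S_t$ has $C^b$ norm at most $CM$. For any such function $u$, (C1) gives
$$\|u\|_1\le\|u-L_lu\|_2+\|L_lu\|_\infty\le CMl^{-b}+Cl^{4k}\|u\|_-.$$
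By Assumption 4(a) and the definition of $\Xi$,
$$\frac1{nT}\sum_{i,t}W_{it}Y_{it}=\frac1n\sum_i\int f_i(\xi_i+R_i)+\frac1T\sum_t\int h_tS_t+O(M\Xi).$$
Since $f_i$ and $h_t$ are bounded,
$$\mathbb E\Big|\frac1{nT}\sum_{i,t}W_{it}Y_{it}-\frac1n\sum_i\int f_i\xi_i\Big|\le CM(l^{-b}+l^{4k}N^{-1/2})\le CN^{-1/2+\epsilon}.$$

*Step 4: the post-treatment term.* It remains to compare $n^{-1}\sum_i(\hat v_iY_{i*}-\int f_i\xi_i)$ with $\theta$. Replacing $\hat v$ by $v$ throughout costs at most $Cm^{2k}\|\hat o-o\|_\infty$. By (C2), this has expectation at most $CN^{-1/2+\epsilon}$. With $\bar f:=n^{-1}\sum_if_i$, the resulting expression is
$$\frac1n\sum_iv_i\{Y_{i*}-L_mf_i(X_{i*})\}+\int\bar f(x)\,\frac1n\sum_jv_jL_m(X_{j*},x)\,dx.$$
The inner average in the second term has mean zero at each $x$, because $\mathbb E[v\mid X_*]=0$. Since $|\bar f|\le B$, that term has expected absolute value at most $Cm^{2k}n^{-1/2}$.

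The first term averages i.i.d. variables bounded by $Cm^{2k}$. Using $\mathbb E[vh_*(X_*)]=0$ and the symmetry of $L_m$, its mean is
$$\theta+\mathbb E\int f\cdot(I-L_m)\big[\{D-(1-D)o\}\nu_*\big].$$
By (C1), the last expectation is $O(m^{-a})$ for each fixed $a$, hence $O(N^{-1/2})$ for large enough $a$. Dividing by $\hat\pi$ as in Appendix A completes the proof. ∎

**Proof of Theorem 3(b).** The parametric example in Appendix B satisfies Assumption 4 and gives the bound $cn^{-1/2}$. It suffices to construct the equivalent pair.

Let the covariates be uniform and independent of everything else. Put $\delta:=1/(8\sqrt T)$, let $\zeta$ be a fair sign, and set $f\equiv\delta\zeta$. Given $\zeta$, let $Y=(Y_1,\dots,Y_T)$ consist of independent signs with mean $\delta\zeta$, so $h_t=0$ for $t\le T$.

Let $\mathcal E:=\{|\sum_tY_t|\le2\sqrt T\}$. Since $\mathbb E(\sum_tY_t)^2\le2T$, we have $\mathrm P(\mathcal E)\ge1/2$. On $\mathcal E$, the posterior log odds of $\zeta$ are at most $2\sqrt T\cdot3\delta<\log3$ in absolute value. Both posterior probabilities are then at least $1/4$.

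Define two laws, indexed by $\pm$, by
$$\mathrm P_\pm(D=0\mid Y,\zeta):=\mathbf 1_{\mathcal E}\,\frac{1\pm\zeta/2}{8\,\mathrm P(\zeta\mid Y)},\qquad h_*:=\mp\delta/2.$$
Include the draw of $D$ in $\mathcal F_T$. Let $Y_*(0)$ be a sign with conditional mean $\delta\zeta+h_*$, and let $Y_*(1)$ be an independent fair sign.

Under both laws, $\mathrm P(D=0\mid Y)=\mathbf 1_{\mathcal E}/4$. So $\pi\in[3/4,7/8]$, and Assumptions 1 and 4 hold. Also, $\mathbb E_\pm[\zeta\mid Y,D=0]=\pm1/2$. The observed $Y_*$ is therefore a fair sign given $(Y,D)$, and the two laws are observationally equivalent.

Finally, $\mathbb E_\pm Y_*(0)=\mp\delta/2$, and untreated units contribute zero to this mean. Hence $\mathrm{ATT}_\pm=\pm\delta/(2\pi)$. These values differ by at least $1/(8\sqrt T)$. ∎
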